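\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\hA}{\hat{A}}
\newcommand{\hg}{\hat{g}}
\newcommand{\gor}{\hat{g}_{\mathrm{or}}}
\newcommand{\ep}{\epsilon}

\begin{document}

\title{A short proof, and a correction, of the oracle theorem for local variable selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the oracle property of LABAVS, the method of Miller and Hall for selecting variables in local linear regression. The proof uses one concentration bound for rectangles, treats both selection rules together, and reads the final bandwidth from a single invariant. It also gives the limit of the factor $M$ by which the method is said to improve on the oracle. This limit can exceed 1, so the published theorem is false as printed. We prove a corrected statement, and show that on a rectangular support two small changes to the algorithm secure an improvement by exactly the factor $M<1$.
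\end{abstract}

\section{Introduction}

The accuracy of a nonparametric regression falls quickly as predictors are added, so there is much to gain from discarding those that do not affect the response. A predictor may be redundant throughout the support, or only on part of it. The LABAVS algorithm of Miller and Hall (2010), cited below as MH, addresses both cases. It tests each variable locally, widens the smoothing window in the directions found redundant, and narrows it in the others.

The main result of MH, their Theorem~3.4, compares LABAVS with an oracle who removes the globally redundant variables beforehand. It makes two claims. The first is that LABAVS selects the right variables and matches the oracle to first order. The second is that local redundancy lowers the squared error, relative to the oracle, by a variance ratio $M<1$.

In this paper we derive the first-order behaviour of LABAVS directly. The only results from probability that we quote are Bernstein's inequality and the Lindeberg central limit theorem. Without local redundancy, we obtain the first claim at every point outside the exceptional set that MH exclude in the text preceding their theorem. With local redundancy, we obtain the factor $M$ under the working assumption of their proof, namely that widening a window adds no bias.

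We do not prove the theorem word for word, because it is false. The ratio $M$ can tend to 2, the oracle property can fail on the exceptional set, and the bias from widening can dominate all other errors. We therefore also give an amended algorithm, for which both claims hold with no assumption about that bias. Section~2 describes the method, Section~3 states the results and Section~4 contains the counterexamples. All proofs are in the appendix.

Earlier methods for removing variables from kernel regression include those of Hall et al.\ (2007), Lafferty and Wasserman (2008) and Bertin and Lecu\'e (2008). Ferraty and Hall (2015) obtain first-order oracle performance for a different, global, selector. We know of no proof for LABAVS other than that of MH, which is compared with ours in Section~\ref{se:compare}.

The individual tools are familiar. Kernel sums were reduced to the empirical distribution function by Nadaraya (1965), and to its increments on small intervals by Stute (1982). Bounds that are uniform in the bandwidth were developed by Einmahl and Mason (2005) and Dony et al.\ (2006), and Martins-Filho and Saraiva (2012) prove asymptotic normality with random bandwidths. Our handling of local linear weights follows Tsybakov (2009, Section~1.6), and the bias and variance formulae that we rederive are those of Ruppert and Wand (1994).

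\section{Model and methodology}

\subsection{Model and definitions}

We observe independent and identically distributed pairs with $Y_i=g(X_i)+\ep_i$, $i=1,\ldots,n$. The predictor has density $f$ and support $\cC\subset\mathbb{R}^d$, with $d$ fixed. For a set $J$ of coordinates, $x_J$, $\cC_J$ and $f_J$ denote the subvector, the projection and the marginal density. We use $|\cdot|$ for both cardinality and volume. Put
\[
A(x)=\{j:\partial_jg(x)\neq0\},\qquad S=\bigcup_{x\in\cC}A(x),\qquad r=|S| .
\]
Variables outside $S$ are globally redundant, and those in $S\setminus A(x)$ are locally redundant at $x$.

Let $K^*$ be a univariate kernel and $K$ its product in any dimension. A \emph{window} at $x$ consists of a lower and an upper bandwidth for each coordinate. It gives the point $u$ the weight
\[
\prod_{j=1}^d h_j^{-1}K^*\{(u^{(j)}-x^{(j)})/h_j\},
\]
where $h_j$ is the bandwidth on the side of $x^{(j)}$ on which $u^{(j)}$ lies, and a factor with $h_j=\infty$ equals 1. We also call the open rectangle of positive weight the window.

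\subsection{The LABAVS algorithm}

\begin{enumerate}
\item Begin with the window $H$ whose bandwidths all equal $h$.
\item Take a finite grid in $\cC$ that comes within $o(h)$ of every point of $\cC$, and select a set $\hA(x)$ of variables at each grid point. Elsewhere, compute $\hA(x)$ in the same way or copy it from the nearest grid point.
\item Give infinite bandwidths to variables that are selected at no grid point. For the other variables outside $\hA(x)$, move the faces of the window outwards at equal speed. A face stops on meeting a grid point $u$ with $\hA(u)\not\subset\hA(x)$, and otherwise goes to infinity. If the window already contains such a point, these faces do not move.
\item Give the variables in $\hA(x)$ a common bandwidth $h'$, and call the resulting window $H'=H'(x)$.
\item Fit a linear function of the variables in $\hA(x)$ by least squares with the weights of $H'$. Its value at $x$ is $\hg(x)$.
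\end{enumerate}

\subsection{Variable selection step}

Let $W_i$ be the weight that $H$ gives to $X_i$. Let $\bar X$ be the corresponding weighted mean, and $\hat\gamma_j$ the slopes of the weighted linear fit on all $d$ variables. Write $\mathrm{SS}$ for its weighted residual sum of squares, and $\mathrm{SS}_j$ for the same sum when variable $j$ is omitted. The two rules of MH put $j$ in $\hA(x)$ in the following cases.
\begin{enumerate}
\item \textbf{Hard thresholding:} $|\hat\gamma_j|\{\sum_iW_i(X_i^{(j)}-\bar X^{(j)})^2\}^{1/2}\ge\lambda$. Here we set $\tau=\lambda/(hn^{1/2})$.
\item \textbf{Backwards stepwise:} $(\mathrm{SS}_j-\mathrm{SS})/\mathrm{SS}\ge\lambda$. Here we set $\tau=\lambda^{1/2}/h$.
\end{enumerate}

\subsection{Variable shrinkage step}

For a window at $x$ that gives the observations weights $w_i$, let $V(x)=\sum w_i^2/(\sum w_i)^2$, with $V(x)=1$ if the window is empty. Write $v(H)$, $v(H')$ and so on for $\int V(x)f(x)\,dx$, and put $\hat d=\int|\hA(x)|f(x)\,dx$. Let $\ddot H$ have bandwidth $\ddot h$ on $S$ and infinite bandwidths elsewhere. The equations by which MH define $h'$ and $\ddot h$ can be rearranged as
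\begin{equation}\label{eq:inv}
\frac{(h')^4}{\hat d\,v(H')}=\frac{h^4}{d\,v(H)}=\frac{\ddot h^4}{r\,v(\ddot H)} .
\end{equation}
Any solutions in $(0,1]$ may be used. The oracle estimator $\gor$ is the local linear fit on the variables in $S$ with window $\ddot H$, and the factor in the theorem of MH is
\[
M=v(H')/v(\ddot H).
\]

\subsection{Comparison to the original proof}\label{se:compare}

MH quote the uniform consistency theorem of Masry (1996) and the expansions of Ruppert and Wand (1994). They add eight uniform laws for kernel sums and a separate expansion for each selection rule. Three further lemmas then remove the globally redundant variables one at a time and adjust for the locally redundant ones.

Three observations replace this material. First, every kernel sum is a mixture of sums over rectangles, so one bound covers all windows, including those chosen from the data. Secondly, both selection rules compare $|\hat\gamma_j|$ with $\tau$, up to factors bounded away from zero and infinity, so neither statistic needs an expansion. Thirdly, (\ref{eq:inv}) says that shrinkage preserves the ratio of squared bias to dimension times variance. This determines $h'$ and $M$ in one step, whatever the pattern of redundancy.

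\section{Theoretical properties}

Write $\mu_2=\int u^2K^*(u)\,du$ and $\kappa=\int K^*(u)^2du$, and put
\[
\beta(x)=\tfrac12\mu_2\sum_j\partial_j^2g(x),\qquad B=E\{\beta(X)^2\}.
\]
The following conditions are in force throughout.
\begin{enumerate}
\item[(C1)] $\cC$ is compact, and $f$ is continuous and positive on it. For some $a>0$, each point of $\cC$ is a vertex of an axis-parallel cube of side $a$ contained in $\cC$.
\item[(C2)] $K^*$ is a symmetric Lipschitz density, positive on $(-1,1)$ and zero elsewhere.
\item[(C3)] $g$ is a twice continuously differentiable function on $\mathbb{R}^d$ that depends only on $x_S$, and $B>0$. The points of $\cC$ at which $A(\cdot)$ is not locally constant form a null set.
\item[(C4)] $\ep_i$ is independent of $X_i$, with mean 0 and variance $\sigma^2>0$, and $E|\ep_i|^q<\infty$ for some $q>(d+4)/2$.
\item[(C5)] $h^{d+4}\sim d\sigma^2\kappa^d|\cC|/(4Bn)$, $\ h(\log n)^{1/2}=o(\tau)$ and $\tau\to0$.
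\end{enumerate}
Condition (C5) gives the optimal starting bandwidth and the ranges of $\lambda$ used by MH. The moment bound in (C4) is what their conditions amount to at that bandwidth. We need neither derivatives of $f$ nor their stronger assumption on the errors for the stepwise rule. The last part of (C3) is taken for granted by MH. The cube condition in (C1), which holds for finite unions of rectangles, is an addition. MH impose nothing on the boundary of $\cC$, but use interior expansions up to it.

Call an interior point $x$ of $\cC$ \emph{regular} if $A(\cdot)$ is constant near $x$ and the section $\{y:(x_J,y)\in\partial\cC\}$ is null for every proper subset $J$ of the coordinates. By (C1) the set $\partial\cC$ has no density points, and so is null. Fubini's theorem and (C3) then show that almost every point is regular.

\begin{defn}[after MH]
An estimator has the strong oracle property if its selection is correct with probability tending to 1, and its pointwise error agrees to first order with the error made when the relevant variables are known.
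\end{defn}

Our first result settles selection for both rules.

\begin{thm}\label{th:sel}
There are constants $c,C>0$ such that, with probability tending to 1, for all $x\in\cC$,
\[
\{j:|\partial_jg(x)|\ge C\tau\}\subset\hA(x)\subset\{j:|\partial_jg(x)|\ge c\tau\}.
\]
\end{thm}

Thus globally redundant variables are selected nowhere. Also, for each $\delta>0$, selection is correct simultaneously at all points where the nonzero partial derivatives have modulus at least $\delta$. These are the conclusions of Theorems~3.2 and~3.3 of MH.

To describe the estimation error, define
\[
b=\Big(\frac{r\sigma^2\kappa^r|\cC_S|}{4Bn}\Big)^{1/(r+4)},\qquad
\rho=\frac{|\{x_S:x\in\cC,\ A(x)=S\}|}{|\cC_S|},\qquad \bar d=E|A(X)|,
\]
\begin{equation}\label{eq:theta}
\theta=(\rho\bar d/r)^{1/(r+4)},\qquad M_0=\{\rho^4(r/\bar d)^r\}^{1/(r+4)},\qquad
\omega^2(x)=\frac{4B}{r|\cC_S|f_S(x_S)} .
\end{equation}
Here $b$ is the usual optimal bandwidth for regression on $X_S$. Local redundancy has positive probability exactly when $\rho<1$, and if $\rho=1$ then $\theta=M_0=1$.

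Like MH, we measure squared error by integrating its pointwise first-order terms. If $b^{-2}\{\hg(x)-g(x)\}$ has a limit law for almost every $x$, let $\cR(\hg)$ be the second moment of that law, integrated against $f$. The bias caused by widening is controlled by
\[
\Lambda(x)=\sup\{|g(u)-g(u_A,x_{A^c})|:u\in\cC\text{ lies in the window }H'(x)\},\qquad A=A(x).
\]
This vanishes when $A(x)=S$. The proof in MH treats it as zero everywhere.

\begin{thm}\label{th:main}
For either selection rule the following hold.
\begin{enumerate}
\item[(i)] In probability, $\ddot h/b\to1$, $h'/b\to\theta$ and $M\to M_0$. Moreover
\begin{equation}\label{eq:amise}
\frac{B(h')^4+\sigma^2v(H')}{B\ddot h^4+\sigma^2v(\ddot H)}=M\,\frac{\bar d+4}{r+4}\,\{1+o_P(1)\}.
\end{equation}
\item[(ii)] At every regular point, $b^{-2}\{\gor(x)-g(x)\}\to N\{\beta(x),\omega^2(x)\}$ in distribution. If $\rho=1$, then $\hg(x)-\gor(x)=o_P(b^2)$ at every $x\in\cC$ with $A(x)=S$, boundary points included.
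\item[(iii)] At every regular point where $\Lambda(x)=o_P(b^2)$, in distribution,
\begin{equation}\label{eq:law}
b^{-2}\{\hg(x)-g(x)\}\to
\begin{cases}N\{\theta^2\beta(x),\theta^{-r}\omega^2(x)\}&\text{if }A(x)=S,\\
\theta^2\beta(x)&\text{if }A(x)\ne S.\end{cases}
\end{equation}
If $\Lambda(x)=o_P(b^2)$ for almost every $x$, then
\[
\cR(\hg)/\cR(\gor)=M_0(\bar d+4)/(r+4)\le M_0 .
\]
\end{enumerate}
\end{thm}

Theorem~\ref{th:sel} and part (ii) give the strong oracle property. When $\rho=1$, the omitted points are those at which the set of relevant variables changes. Formula (\ref{eq:amise}) and part (iii) give the factor $M$ of the second claim. However, $M_0<1$ if and only if $\rho^4<(\bar d/r)^r$. This holds, for example, when $\rho=0$. It also holds when $\rho<1$, $r\le3$ and $X_S$ is uniform, since then $\bar d\ge\rho r$.

Step~3 above is the version that MH implement (their Section~2.5). They also describe it by a rectangle of maximal area. Theorem~\ref{th:main} holds for that way of moving the faces too, provided the widened bandwidths stay away from zero at each regular point, as their proof presumes. The proviso is vacuous when $\rho=1$.

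Two changes remove both the condition on $\Lambda$ and the possibility that $M_0>1$. The \emph{amended algorithm} halves the finite bandwidths of the variables outside $\hA(x)$ at the end of Step~3. It also replaces $\hat d$ in (\ref{eq:inv}) by the number of variables selected at some grid point.

\begin{thm}\label{th:amend}
Let $\cC$ be a rectangle. For the amended algorithm, Theorem~\ref{th:main} holds with $\bar d$ replaced by $r$, there and in (\ref{eq:theta}), and $\Lambda(x)=o_P(b^2)$ for almost every $x$. Hence (\ref{eq:law}) holds almost everywhere, and
\[
\cR(\hg)/\cR(\gor)=M_0=\rho^{4/(r+4)},
\]
which is less than 1 whenever local redundancy has positive probability.
\end{thm}

The proofs apply unchanged if $\hA$ is replaced by $A$. So (\ref{eq:law}) is also the law obtained by running the algorithm with every set $A(x)$ known in advance. In this sense the strong oracle property persists under local redundancy.

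\section{Counterexamples}

In each example $d=r=1$, $\cC=[-1,1]$, $K^*(u)=\frac{35}{32}(1-u^2)_+^3$ and the errors are bounded. The two versions of Step~3 then coincide, and $b\sim h\asymp n^{-1/5}$. Either rule and any $\lambda$ allowed by (C5) may be used. The bounds below hold with probability tending to 1.

\medskip\noindent\textbf{Example 1:} \emph{$M$ can exceed 1.} Let $g(x)=x_+^3$, and let $f$ be smooth and positive with $P(X>0)=1/512$. Then $\rho=1/2$ and $\bar d=1/512$, so $\theta=1/4$ and $M\to2$. By (\ref{eq:law}), the points $x>0$ alone contribute $(8+\theta^4)B$ to the first-order risk, whereas $\cR(\gor)=5B$. The same happens with error-free selection.

The difficulty lies in Lemma~A.5 of MH. To show that $M<1$, its proof leaves the bandwidth unshrunk where all variables are relevant. To reduce the bias, it shrinks the bandwidth there. Adopting the first convention throughout does not restore the claim, since in this example $M$ would tend to $1/2$ while the risk ratio would be at least $3/5$.

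\medskip\noindent\textbf{Example 2:} \emph{The exceptional points must be excluded.} Let $g(x)=x^2$ with $X$ uniform. By Theorem~\ref{th:sel}, $\hA(0)$ is empty and both bandwidths at 0 are of exact order $\tau$. So $\hg(0)$ is a weighted mean. By Lemma~\ref{lm:box} its bias is at least $c\tau^2$, and its noise is $O[\{\log n/(n\tau)\}^{1/2}]=o(\tau^2)$. Hence $b^{-2}\{\hg(0)-g(0)\}\to\infty$.

\medskip\noindent\textbf{Example 3:} \emph{The bias from widening can dominate.} Let $g(x)=e^{-1/x}\bI(x>0)$ with $X$ uniform, so that $M_0=8^{-1/5}<1$. Fix $x<0$. Let $y\in(0,1/2)$ solve $g'(y)=c\tau$, with $c$ as in Theorem~\ref{th:sel}, so that $y\sim1/\log(1/\tau)$. The variable is selected nowhere in $[-1,y)$. Thus $\hg(x)$ is a weighted mean, with bounded weights, over a window that reaches $y$.

On $[2y/3,3y/4]$ the weights are at least a constant multiple of $y^3$, and $g\ge e^{-3/(2y)}=\tau^{3/2+o(1)}$. By Lemma~\ref{lm:box} the bias is at least $\tau^{3/2+o(1)}$, and the noise is $O\{(\log n/n)^{1/2}\}$. Since $\tau\ge h$ eventually, $b^{-2}\{\hg(x)-g(x)\}\to\infty$ at every $x<0$.

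\appendix
\section{Technical details}

The letters $c,C$ denote positive constants that may change from line to line, and $n$ is large. All finite bandwidths are at most $\max(1,\operatorname{diam}\cC)$. Note that $nh^d\asymp h^{-4}$, $nb^r\asymp b^{-4}$ and $b\le Ch$.

We begin with the concentration bound. For $\phi(u)=\prod_j\phi_j(u^{(j)})$, let $\|\phi\|$ be the product over $j$ of $\sup|\phi_j|$ plus the total variation of $\phi_j$.

\begin{lmm}\label{lm:box}
There are events $\Omega_n$, with $P(\Omega_n)\to1$, on which the following holds. For every rectangle $Q$ and every product $\phi$ that vanishes outside $Q$ and has $\|\phi\|\le1$,
\[
\Big|\sum_i\phi(X_i)-nE\phi(X)\Big|+\Big|\sum_i\ep_i\phi(X_i)\Big|\le C(N_Q\log n)^{1/2},\qquad
\Big|\sum_i(\ep_i^2-\sigma^2)\phi(X_i)\Big|\le o(1)N_Q,
\]
where $N_Q=\max(n|Q\cap\cC|,h^{-4})$ and the $o(1)$ is uniform.
\end{lmm}

\noindent\textbf{Proof:} Let $T=n^{1/q}$. By (C4), $T^2\log n=o(h^{-4})$ and $P(\max|\ep_i|>T)\to0$. Let $\xi$ be any of
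\[
1,\qquad \min(\ep_+,T),\qquad\min(\ep_-,T),\qquad\min(\ep^2,T^2)/T .
\]
Each lies in $[0,T]$ and has bounded second moment. Bernstein's inequality states that a sum of independent $[0,T]$-valued variables, of total variance at most $W$, differs from its mean by more than $y$ with probability at most $2\exp\{-y^2/(2W+2Ty/3)\}$. So, for a fixed $Q$ and a large enough $C$,
\[
\Big|\sum_i\xi_i\bI(X_i\in Q)-nE(\xi)P(X\in Q)\Big|\le C(N_Q\log n)^{1/2}
\]
with probability at least $1-n^{-2d-1}$.

It suffices to consider rectangles within a fixed cube containing $\cC$. Take a union bound over the $O(n^{2d})$ of them with vertices in $n^{-1}\mathbb{Z}^d$. Any other rectangle lies between two of these (the smaller possibly empty) whose volumes differ by $O(1/n)$. As $\xi\ge0$, the bound extends to all $Q$. Truncation changes $nE(\ep)$ by at most $nT^{1-q}E|\ep|^q=O(T)$, and $E(\ep^2)$ by $o(1)$. This proves the lemma for indicators of rectangles.

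Finally, a function of bounded variation on an interval is a difference of monotone functions, and hence a signed mixture of indicators of subintervals. Therefore $\phi$ is a signed mixture, of total mass at most $C$, of indicators of rectangles inside $Q$. \hfill$\blacksquare$

\medskip
From now on we argue deterministically, along an arbitrary sequence of samples in $\Omega_n$, unless we say otherwise. A limit that holds along all such sequences holds in probability. Conclusions that do not involve the errors use only the bound for $\xi=1$. That bound defines an event $\Omega_n^X\supset\Omega_n$ depending on the $X_i$ alone.

\begin{lmm}\label{lm:win}
Let $|J|=k$, $t\le1$ and $N=nt^k\ge ch^{-4}$, and consider a window at $x\in\cC$.
\begin{enumerate}
\item[(a)] If the bandwidths are at least $t$ on $J$ and infinite off $J$, then $V(x)\le C/N$.
\item[(b)] Let the bandwidths equal $t\to0$ on $J$ and be bounded away from zero off $J$. Put $z_i=(X_i-x)_J/t$ and $w_i=K(z_i)\psi(X_{i,J^c})$, where $\psi$ is the product of the kernel factors off $J$. Put $Z_i=(1,z_i^T)^T$ and $G=N^{-1}\sum w_iZ_iZ_i^T$, with rows indexed from 0. Then the window holds $O(N)$ observations, the eigenvalues of $G$ lie in $[c,C]$, $V(x)\le C/N$, and
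\[
N^{-1}\sum w_iZ_i\ep_i=O\{(\log n/N)^{1/2}\},\qquad N^{-1}\sum w_i\ep_i^2=\sigma^2G_{00}+o(1).
\]
\item[(c)] If in (b) the point $x$ is fixed and regular, then $G=G_{00}\operatorname{diag}(1,\mu_2,\ldots,\mu_2)+o(1)$. If also $\psi\equiv1$, then $NV(x)\to\kappa^k/f_J(x_J)$.
\end{enumerate}
Parts (a) and (b) are uniform in $x$.
\end{lmm}

\noindent\textbf{Proof:} (a) Inside the cube given by (C1), take the rectangle $Q$ with vertex $x$ and sides $\min(h_j/2,a)$, where $h_j$ is the bandwidth on that side. We have $n|Q|\ge cN$, so $Q$ holds at least $cn|Q|$ observations by Lemma~\ref{lm:box}. Each has weight at least $c/|Q|$, so the total weight is at least $cn$. No weight exceeds $Ct^{-k}$, and $V$ is at most the largest weight divided by the total.

(b) Lemma~\ref{lm:box} gives the count, the two displayed relations and, with $Z=(1,z^T)^T$,
\[
G=\int K(z)ZZ^Tm(z)\,dz+o(1),\qquad m(z)=\int\psi(y)f(x_J+tz,y)\,dy .
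\]
The function $m$ is bounded, and by (C1) it is at least $c$ on one orthant of $[-1,1]^k$. This bounds the eigenvalues. Then $V\le\max w_i/(NG_{00})\le C/N$.

(c) At a regular point, dominated convergence gives $m(z)=m(0)+o(1)$ uniformly on $[-1,1]^k$. The form of $G$ follows from the symmetry of $K^*$. If $\psi\equiv1$ then $m(0)=f_J(x_J)$, and in the same way $N^{-1}\sum w_i^2\to\kappa^kf_J(x_J)$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:sel}:} Apply Lemma~\ref{lm:win}(b) with all $d$ variables and $t=h$. Within the window, $Y_i=g(x)+h\nabla g(x)^Tz_i+O(h^2)+\ep_i$. So the fitted coefficient vector $G^{-1}N^{-1}\sum w_iZ_iY_i$ differs from $(g(x),h\nabla g(x))$ by $O\{h^2(\log n)^{1/2}\}$. Hence $\hat\gamma_j=\partial_jg(x)+o(\tau)$ uniformly. The residuals are $\ep_i+o(1)$, so $\mathrm{SS}\asymp n$.

By direct calculation, and by the least squares formula for omitting a regressor,
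\[
\sum_iW_i(X_i^{(j)}-\bar X^{(j)})^2=nh^2\Big(G_{jj}-\frac{G_{0j}^2}{G_{00}}\Big),\qquad
\mathrm{SS}_j-\mathrm{SS}=\frac{nh^2\hat\gamma_j^2}{(G^{-1})_{jj}} .
\]
Both factors involving $G$ lie between its extreme eigenvalues. Each rule therefore selects $j$ if $|\hat\gamma_j|\ge C\tau$ and rejects it if $|\hat\gamma_j|<c\tau$. Passing to the nearest grid point changes $\partial_jg$ by $o(\tau)$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:main}:} By Theorem~\ref{th:sel}, $\hA\subset A$ everywhere, and $\hA(x)=A(x)$ eventually at each fixed $x$. In particular $\hat d\to\bar d>0$, and all bandwidths off $S$ are infinite. If $x$ is regular, no grid point $u$ with $u_S$ in a fixed neighbourhood of $x_S$ can stop a face, because $\hA(u)\subset A(u)=\hA(x)$. So the bandwidths off $A(x)$ stay away from zero.

\smallskip\noindent\emph{The bandwidth.} Write $t=h'$. Parts (a) and (c) of Lemma~\ref{lm:win}, with dominated convergence, give $nh^dv(H)\to\kappa^d|\cC|$. By (C5) the middle term of (\ref{eq:inv}) tends to $\sigma^2/(4B)$. Thus
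\begin{equation}\label{eq:bal}
4Bt^4\sim\sigma^2\bar d\,v(H'),\qquad 4B\ddot h^4\sim\sigma^2r\,v(\ddot H),
\end{equation}
which already proves (\ref{eq:amise}).

For any trial value $t\ge b$, all bandwidths on $S$ are at least $cb$, so $v(H')\le Cb^4$ by Lemma~\ref{lm:win}(a). Hence every solution satisfies $t\le Cb$. A solution exists by the intermediate value theorem, since $v(H')\ge1/n$ and $v(H')$ is continuous in $t$. (For almost every $x$, observations enter the window one at a time as $t$ grows, so $V(x)$ is continuous.)

For a lower bound, let $p=\max_{\cC}|A(x)|$. The set where $|A(x)|=p$ is relatively open in $\cC$, so $|\hA(x)|=p$ on a set of probability at least $c$. There, by Lemma~\ref{lm:box}, the window holds at most $C\max(nt^p,h^{-4})$ observations. By the Cauchy--Schwarz inequality, $V(x)$ is at least the reciprocal of this bound. Now (\ref{eq:bal}) gives $nt^{p+4}\ge c$ or $t\ge ch$. In either case
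\begin{equation}\label{eq:range}
cn^{-1/(p+4)}\le t\le Cb .
\end{equation}

Suppose that $t/b$ has a positive limit along a subsequence. By Lemma~\ref{lm:win}(a), $nt^rV(x)$ is bounded. At a regular point it tends to $\kappa^r/f_S(x_S)$ if $A(x)=S$, by part (c). Otherwise it is $O(t)$, by part (b) with $J=A(x)$. Therefore
\[
nt^rv(H')\to\kappa^r\rho|\cC_S|,
\]
and (\ref{eq:bal}) gives $(t/b)^{r+4}\to\rho\bar d/r$. So $\theta$ is the only possible positive limit point of $t/b$. If $\theta>0$ then $p=r$, and (\ref{eq:range}) excludes the limit 0. Hence $t/b\to\theta$ in all cases.

The same argument, with $\hA$ and $A$ replaced by $S$, gives $\ddot h/b\to1$. By (\ref{eq:inv}), $M=(r/\hat d)(t/\ddot h)^4\to r\theta^4/\bar d=M_0$. This proves (i).

\smallskip\noindent\emph{The error at a regular point.} Apply Lemma~\ref{lm:win} with $J=A(x)$, as (\ref{eq:range}) permits. We have $\hg(x)=\sum\ell_iY_i$, where
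\[
\ell_i=N^{-1}w_i(G^{-1}Z_i)_0=\{1+o(1)\}\,w_i\Big/\sum_lw_l
\]
uniformly in $i$. The $\ell_i$ reproduce linear functions of $z_i$, and $\partial_j^2g(x)=0$ for $j\notin J$. Expanding $g(X_{i,J},x_{J^c})$ to second order therefore gives
\begin{equation}\label{eq:exp}
\hg(x)-g(x)=t^2\beta(x)+o(t^2)+O\{\Lambda(x)\}+\sum\ell_i\ep_i .
\end{equation}
If $A(x)\ne S$, then $|J|\le\min(p,r-1)$, and (\ref{eq:range}) gives $N\ge cn^{4/(r+3)}$. By Lemma~\ref{lm:win}(b), the last term of (\ref{eq:exp}) is $O\{(\log n/N)^{1/2}\}=o(b^2)$. This is the second case of (\ref{eq:law}).

Next let $F(u)$ be the local linear estimate at $x$ on the variables in $S$, with nonrandom bandwidth $ub$. Condition on a design in $\Omega_n^X$, so that the errors are again independent. At a regular point, (\ref{eq:exp}) holds for $F(u)$ with $J=S$, $t=ub$ and no $\Lambda$ term. Here $\max|\ell_i|=O(b^4)$, and $\sigma^2\sum\ell_i^2\sim\sigma^2V(x)\sim b^4u^{-r}\omega^2(x)$. The Lindeberg theorem gives
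\begin{equation}\label{eq:clt}
b^{-2}\{F(u)-g(x)\}\to N\{u^2\beta(x),u^{-r}\omega^2(x)\}.
\end{equation}

\smallskip\noindent\emph{The random bandwidth.} Now let $x$ be any point of $\cC$. Fix $u_0>0$, let $u$ range over $[u_0/2,2u_0]$, and continue to condition on the design. Only $O(b^{-4})$ observations ever receive weight. For these, $w_iZ_i$ and $w_iZ_iZ_i^T$ are bounded and Lipschitz in $u$ with constant $C$. By Lemma~\ref{lm:win}(b), the eigenvalues of $\sum w_iZ_iZ_i^T$ are of exact order $b^{-4}$. So each $\ell_i(u)$ is Lipschitz with constant $Cb^4$.

We may write $F(u)-g(x)=\sum\ell_i(u)(R_i+\ep_i)$, where the first-order Taylor remainders $R_i=O(b^2)$ do not depend on $u$. Thus $E|F'(u)|\le Cb^2$, and for small $\eta$,
\[
E\sup_{|u-u_0|\le\eta}|F(u)-F(u_0)|\le\int_{u_0-\eta}^{u_0+\eta}E|F'(u)|\,du\le C\eta b^2 .
\]
By Markov's inequality, $F(\hat u)=F(u_0)+o_P(b^2)$ whenever $\hat u\to u_0$ in probability.

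Consequently $\gor(x)=F(1)+o_P(b^2)$. If $A(x)=S$, then $\theta>0$ and $\hg(x)=F(\theta)+o_P(b^2)$. Together with (\ref{eq:clt}), this proves (ii) and the first case of (\ref{eq:law}).

Finally, $E[\omega^2(X)\bI\{A(X)=S\}]=4B\rho/r$ and $\theta^4=M_0\bar d/r$, while $\rho\theta^{-r}=M_0$ if $\rho>0$. Integrating the second moments of the limit laws gives $\cR(\hg)=BM_0(\bar d+4)/r$ and $\cR(\gor)=B(r+4)/r$. \hfill$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem~\ref{th:amend}:} The number of variables selected somewhere is eventually $r$, and halving bandwidths affects only constants. So the preceding proof applies with $r$ in place of $\hat d$ and $\bar d$, and it remains to bound $\Lambda$.

For $A\subset S$ and a rectangle $Q$ with rational vertices in the coordinates $A^c$, let $D_{A,Q}$ be the set of $y\in\cC_A$ for which $g(y,\cdot)$ is constant on $Q\cap\cC_{A^c}$. There are countably many such sets. By the Lebesgue density theorem, for almost every regular $x$, the point $x_A$ is a density point of each $D_{A,Q}$ that contains it. Fix such an $x$, and put $A=A(x)$.

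Pass to a subsequence along which the widened bandwidths, before halving, converge in $(0,\infty]$. Their limits define an open rectangle $Q_\infty$ containing $x_{A^c}$. Let $s\in Q_\infty\cap\cC_{A^c}$. The point $(x_A,s)$ is eventually within $o(h)$ of a grid point in the widened window, and no variable outside $A$ is selected there. Theorem~\ref{th:sel} gives $|\partial_jg(x_A,s)|\le C\tau\to0$ for $j\notin A$. So $g(x_A,\cdot)$ is constant on the convex set $Q_\infty\cap\cC_{A^c}$.

Within $\cC_{A^c}$, the halved rectangles eventually lie in one rational rectangle $Q\subset Q_\infty$, and $x_A\in D_{A,Q}$. If $A$ is empty, this gives $\Lambda(x)=0$. Otherwise, for $s\in Q\cap\cC_{A^c}$, the function $y\mapsto g(y,s)-g(y,x_{A^c})$ vanishes on a set of density 1 at $x_A$. Its second-order Taylor polynomial at $x_A$ is therefore zero, since a lowest nonzero term would keep the function nonzero on an open cone near $x_A$. By uniform continuity of the second derivatives, the function is $o(\|y-x_A\|^2)$ uniformly in $s$. Hence $\Lambda(x)=o\{(h')^2\}=o(b^2)$. Every subsequence has a further subsequence of this kind, which completes the proof. \hfill$\blacksquare$

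\section*{References}

\begin{description}
\item Bertin, K. and Lecu\'e, G. (2008). Selection of variables and dimension reduction in high-dimensional non-parametric regression. \emph{Electron. J. Stat.} \textbf{2}, 1224--1241.
\item Dony, J., Einmahl, U. and Mason, D. M. (2006). Uniform in bandwidth consistency of local polynomial regression function estimators. arXiv:math/0601548.
\item Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. \emph{Ann. Statist.} \textbf{33}, 1380--1403.
\item Ferraty, F. and Hall, P. (2015). An algorithm for nonlinear, nonparametric model choice and prediction. \emph{J. Comput. Graph. Statist.} \textbf{24}. arXiv:1401.8097.
\item Hall, P., Li, Q. and Racine, J. S. (2007). Nonparametric estimation of regression functions in the presence of irrelevant regressors. \emph{Rev. Econ. Stat.} \textbf{89}, 784--789.
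\item Lafferty, J. and Wasserman, L. (2008). Rodeo: sparse, greedy nonparametric regression. \emph{Ann. Statist.} \textbf{36}, 28--63.
\item Martins-Filho, C. and Saraiva, P. (2012). On asymptotic normality of the local polynomial regression estimator with stochastic bandwidths. \emph{Comm. Statist. Theory Methods} \textbf{41}. arXiv:1409.0055.
\item Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. \emph{J. Time Ser. Anal.} \textbf{17}, 571--599.
\item Miller, H. and Hall, P. (2010). Local polynomial regression and variable selection. \emph{IMS Collections} \textbf{6}, 216--233. Long version, whose numbering we follow: arXiv:1006.3342.
\item Nadaraya, E. A. (1965). On non-parametric estimates of density functions and regression curves. \emph{Theory Probab. Appl.} \textbf{10}, 186--190.
\item Ruppert, D. and Wand, M. P. (1994). Multivariate locally weighted least squares regression. \emph{Ann. Statist.} \textbf{22}, 1346--1370.
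\item Stute, W. (1982). The oscillation behavior of empirical processes. \emph{Ann. Probab.} \textbf{10}, 86--107.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer, New York.
\end{description}

\end{document}
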